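# Multilevel Meta Stackelberg Learning: Near-Optimal Pre-training without Strict Competitiveness or the PL Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated learning defense can be pre-trained against unknown attacks by solving a Bayesian Stackelberg Markov game. Li et al. reach a first-order $\varepsilon$-meta-equilibrium of this game in $O(\varepsilon^{-2})$ iterations with $O(\varepsilon^{-4})$ samples each, assuming strict competitiveness and a Polyak–Łojasiewicz (PL) inequality. For smooth policy classes, we replace both assumptions by linear convergence of the attacker's own training, and we reach a second-order equilibrium in $O(\varepsilon^{-3/2})$ iterations. The whole run uses $\tilde O(dW\varepsilon^{-2})$ trajectories, where $d$ is the defender's dimension and $W$ bounds the second moment of the importance weights. No algorithm has a better exponent of $\varepsilon$. An on-policy version uses $\tilde O(\varepsilon^{-3})$ trajectories, with no factor $W$ and only logarithmic dependence on dimension. Neither bound depends on the number of attack types. Under the original first-order smoothness, the same estimator lowers the samples per iteration to $\tilde O(\varepsilon^{-2})$.

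## I. Introduction

In federated learning (FL), training data stay with the clients [2], so the server must act on updates that it cannot verify. Malicious clients can exploit this, and they can use reinforcement learning (RL) to tune an attack to the deployed defense [3]. Li et al. [1] respond by pre-training a meta policy against a distribution of simulated attackers and adapting it online. They call the resulting solution a meta-Stackelberg equilibrium (meta-SE).

Their main theorem [1, Theorem 2] finds a first-order $\varepsilon$-equilibrium with $O(\varepsilon^{-2})$ outer iterations, $O(\log\varepsilon^{-1})$ inner iterations, and batches of size $O(\varepsilon^{-4})$. The total is $\tilde O(\varepsilon^{-6})$ trajectories. The theorem assumes strict competitiveness, which excludes a backdoor attacker who wants the main task to succeed. It also assumes a PL inequality, which excludes suboptimal local maxima of the attack objective. Faster bilevel methods are known, but those for an arbitrary population of followers need $\tilde O(\varepsilon^{-4})$ samples and a unique best response [8], [9].

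This work rests on three observations. First, if the attacker's gradient ascent converges linearly to a local maximum, then the defender's resulting value is smooth, even when best responses are not isolated and implicit differentiation fails. Second, most sampled attackers need only be trained coarsely, so a derivative of this value costs little more to estimate than a mean. Third, the simulated trajectories can be drawn once and reused at every iteration. **Our contributions** are as follows.

- We prove that the meta-Stackelberg value is smooth in general-sum games, without a PL inequality or unique best responses (Theorem 1).
- We find a second-order equilibrium in $O(\varepsilon^{-3/2})$ iterations from $\tilde O(\min\{dW\varepsilon^{-2},\varepsilon^{-3}\})$ trajectories, for any prior over attack types (Theorem 2). The data behind the first bound also determine a globally $\varepsilon$-optimal meta policy.
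- We show that $\Omega(\varepsilon^{-2})$ trajectories are necessary. For global optimality, the factor $d$ and a polynomial dependence on $W$ are also necessary (Proposition 1).
- Theorem 2 asks for more derivatives of the policies than [1] does. Without them, we still reduce the total from $\tilde O(\varepsilon^{-6})$ to $\tilde O(\varepsilon^{-4})$ in the setting of [1] (Theorem 3).

Section IV compares these results with earlier work and credits the techniques that we use.

## II. Meta Stackelberg Defense Framework

### A. Pre-training as a Bayesian Stackelberg Markov Game

*a) Players.* We use the game of [1]. An attack type $\xi$ is drawn from a prior $Q$ on a possibly infinite set $\Xi$, and everything is assumed measurable in $\xi$. The defender's policy $\pi_{\mathcal D}$ has a parameter $\theta$ in a closed convex set $\Theta\subseteq\mathbb R^d$. The attacker's policy has a parameter $\phi\in\mathbb R^{d'}$. Playing $H$ rounds of FL gives a trajectory $\tau\sim q(\theta,\phi,\xi)$ with returns $R_{\mathcal D}(\tau)$ and $R_{\mathcal A}(\tau)$.

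*b) Adapted payoffs.* An *episode* $\omega=(\tau,\tau')$ consists of a trajectory $\tau\sim q(\theta,\phi,\xi)$ and a second trajectory $\tau'\sim q(\theta',\phi,\xi)$ played after the adaptation

$$\theta'=\theta+\eta R_{\mathcal D}(\tau)\sum_{h=1}^H\nabla_\theta\log\pi_{\mathcal D}(a^h_{\mathcal D}\mid s^h;\theta).$$

The payoffs are $\mathcal L_i(\theta,\phi,\xi)=\mathbb E\,R_i(\tau')$ for $i\in\{\mathcal D,\mathcal A\}$. Strict competitiveness gives $\mathcal L_{\mathcal D}=c\mathcal L_{\mathcal A}+c'$ with $c<0$. We assume it only where stated.

### B. The Simulated Environment

The learner can sample types, run trajectories under any policies, and differentiate the policies. It does not know the transition kernel.

Write $z=(\theta,\phi)$, and let $\Lambda(z;\omega)$ be the sum of the log-likelihoods of all actions in $\omega$, including their dependence on $\theta$ through $\theta'$. An episode has density $e^{\Lambda(z;\omega)}$ with respect to a measure that does not depend on $z$. One episode drawn at $\bar z$ therefore gives the likelihood-ratio estimates

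$$\hat\nabla^j\mathcal L_i(z;\omega)=R_i(\tau')\,e^{-\Lambda(\bar z;\omega)}\,\nabla_z^j e^{\Lambda(z;\omega)}. \tag{1}$$

For $j=1$ and $\bar z=z$, this is the debiased meta-gradient of [4]. Norms of matrices and tensors are operator norms throughout.

## III. Multilevel Meta Stackelberg Learning

### A. RL-based Attacks

Each type starts from a pre-trained policy $\phi^0_\xi$ and responds to a defense by gradient ascent with step size $\alpha\in(0,1]$:

$$\phi_\xi^{k+1}(\theta)=\phi_\xi^k(\theta)+\alpha\nabla_\phi\mathcal L_{\mathcal A}(\theta,\phi^k_\xi(\theta),\xi). \tag{2}$$

Let $\Theta^+=\{\theta:\operatorname{dist}(\theta,\Theta)<2\}$.

**Assumption 1 (Linearly convergent training).** There are $C_{\mathcal A}\ge1$ and $\rho\in(0,1)$ such that, for all $\theta\in\Theta^+$, $\xi$ and $k$,

$$\|\nabla_\phi\mathcal L_{\mathcal A}(\theta,\phi^k_\xi(\theta),\xi)\|\le C_{\mathcal A}\rho^k .$$

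The limit $\phi^*_\xi(\theta)$ of (2) is a local maximizer at which $\alpha\|\nabla^2_{\phi\phi}\mathcal L_{\mathcal A}\|\le1$.

The PL condition implies Assumption 1. Let $\operatorname{gap}=\sup_\phi\mathcal L_{\mathcal A}-\mathcal L_{\mathcal A}$, and suppose that $\mathcal L_{\mathcal A}$ is $\ell$-smooth with $\ell\ge1$ and that the initial gap is at most $\Delta$. Suppose also that $\|\nabla_\phi\mathcal L_{\mathcal A}\|^2\ge2\mu\operatorname{gap}$ wherever $\operatorname{gap}\le\Delta$. With $\alpha=1/\ell$, the ascent lemma gives $\operatorname{gap}_k\le(1-\mu/\ell)^k\Delta$ and $\|\nabla_\phi\mathcal L_{\mathcal A}\|^2\le2\ell\operatorname{gap}_k$. In this case $\phi^*_\xi(\theta)$ is a global best response. In general it is the local best response that the attacker learns.

**Example.** Let $\mathcal L_{\mathcal A}=-\frac12(\phi_1\cos\theta+\phi_2\sin\theta-1)^2-\phi_3^4$, $\mathcal L_{\mathcal D}=\phi_2$, $\phi^0=0$ and $\alpha=\frac12$. Assumption 1 holds with $\phi^*(\theta)=(\cos\theta,\sin\theta,0)$, although PL fails in every neighborhood of this point. The best responses form a line, along which the defender is generally not indifferent. The defender's value is $\sin\theta$. Since $\nabla^2_{\theta\phi}\mathcal L_{\mathcal A}=0$ at $\phi^*$, implicit differentiation with a pseudoinverse would report the derivative $0$.

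Let $\Phi_\xi$ be the open ball of radius $2+C_{\mathcal A}/(1-\rho)$ around $\phi^0_\xi$.

**Assumption 2 (Smooth policies).** Returns lie in $[-1,1]$. There is $G\ge1$ such that each $\Lambda(\cdot\,;\omega)$ is $C^5$ on $\Theta^+\times\Phi_\xi$, with $\|\nabla^j\Lambda\|\le G^j$ for $1\le j\le5$.

Apart from bounded returns, this concerns only the policy classes. By the chain rule, it holds if the log-policies have bounded derivatives up to order six. On bounded parameter sets, this covers softmax and fixed-variance truncated Gaussian policies computed by smooth networks with bounded inputs.

We write $\Gamma\ge1$ for a uniform bound on the norms of products of consecutive matrices $I+\alpha\nabla^2_{\phi\phi}\mathcal L_{\mathcal A}(\theta,\phi^k_\xi(\theta),\xi)$. Lemma 1 shows that such a bound exists. For a concave $\ell$-smooth attack objective and $\alpha\le1/\ell$, one can take $\Gamma=1$.

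### B. Meta-Stackelberg Equilibrium

The defender maximizes

$$V(\theta)=\mathbb E_{\xi\sim Q}\,v_\xi(\theta),\qquad v_\xi(\theta)=\mathcal L_{\mathcal D}(\theta,\phi^*_\xi(\theta),\xi).$$

Under strict competitiveness and PL, this is the meta-SE objective of [1]. Let $v_{\xi,K}(\theta)=\mathcal L_{\mathcal D}(\theta,\phi^K_\xi(\theta),\xi)$.

**Theorem 1.** *Under Assumptions 1 and 2, each $v_\xi$ and $V$ are $C^3$ near $\Theta$. There is $L\ge2$, polynomial in $G,C_{\mathcal A},\Gamma$ and $1/(1-\rho)$, such that on $\Theta$, for $0\le j\le3$,*

$$\|\nabla^jv_\xi\|\le L,\qquad\|\nabla^jv_\xi-\nabla^jv_{\xi,K}\|\le L\rho^{K/8},\qquad\nabla^jV=\mathbb E_\xi\nabla^jv_\xi .$$

*In particular, $V$ has a maximizer if $\Theta$ is compact. Under strict competitiveness, $\nabla V(\theta)=\mathbb E_\xi\nabla_\theta\mathcal L_{\mathcal D}(\theta,\phi,\xi)|_{\phi=\phi^*_\xi(\theta)}$.*

**Definition 1 (First- and second-order equilibria).** A point $\theta^*\in\Theta$, together with the attacks $\phi^*_\xi(\theta^*)$, is an *$\varepsilon$-meta-FOSE* if

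$$\langle\nabla V(\theta^*),\theta-\theta^*\rangle\le\varepsilon\quad\text{for all }\theta\in\Theta\text{ with }\|\theta-\theta^*\|\le1 .$$

It is an *$\varepsilon$-meta-SOSE* if

$$V(\theta)\le V(\theta^*)+\varepsilon\|\theta-\theta^*\|+4L\|\theta-\theta^*\|^3\quad\text{for all }\theta\in\Theta. \tag{3}$$

Letting $\theta\to\theta^*$ along segments shows that (3) implies the first-order condition. If $\Theta$ contains the ball of radius $\sqrt{\varepsilon/L}$ around $\theta^*$, adding (3) at two antipodal points also gives $\nabla^2V(\theta^*)\preceq11\sqrt{L\varepsilon}\,I$.

**Remark 1.** By Theorem 1, our first-order notion reduces to that of [1] in strictly competitive games, with the defender's condition averaged over types. The averaged form is the one treated in their proof. Their Definition 3 states it for each type separately, which is impossible for two types with payoffs $\theta$ and $-\theta$ on $[-1,1]$.

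We also never use their PL inequality for $\mathcal L_{\mathcal D}$. Under strict competitiveness, an unconstrained best response minimizes $\mathcal L_{\mathcal D}$ and is stationary for it. That inequality would make it a maximizer too, so the attacker would have no influence on the payoffs.

### C. Meta-Stackelberg Learning

*a) Sampling modes.* In the *on-policy* mode, each estimate (1) uses a new episode drawn at $\bar z=z$, and we set $W=1$. In the *reuse* mode, all episodes of type $\xi$ are drawn in advance at $\bar z=(\bar\theta,\phi^0_\xi)$, for a fixed $\bar\theta\in\Theta$. Here $W$ is any bound such that

$$\mathbb E_{\omega\sim\bar z}\,e^{2(\Lambda(z;\omega)-\Lambda(\bar z;\omega))}\le W\quad\text{for all }\xi\text{ and }z\in\Theta\times\Phi_\xi .$$

If $\Theta$ has finite diameter $D$, as in [1], this is no extra assumption. The left side is at most the largest importance weight, so $W=\exp\big(G(D+2+C_{\mathcal A}/(1-\rho))\big)$ is valid.

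*b) One attack type.* Fix $(\theta,\xi)$, and write $f=\mathcal L_{\mathcal D}(\cdot,\xi)$, $g=\mathcal L_{\mathcal A}(\cdot,\xi)$ and $z_k=(\theta,\phi^k_\xi(\theta))$. Let $P$ be the orthogonal projection onto the $\phi$-coordinates, and let $U_0=\binom{I}{0}$. Then

$$z_{k+1}=z_k+\alpha P\nabla g(z_k). \tag{4}$$

Define

$$A_k=I+\alpha P\nabla^2g(z_k),\quad U_{k+1}=A_kU_k,\quad\lambda_K=\nabla f(z_K),\quad\lambda_k=A_k^\top\lambda_{k+1}. \tag{5}$$

The chain rule gives

$$\begin{aligned}v_{\xi,K}&=f(z_K),\qquad\nabla v_{\xi,K}=U_K^\top\lambda_K,\\ \nabla^2v_{\xi,K}&=U_K^\top\nabla^2f(z_K)U_K+\alpha\sum_{k<K}U_k^\top\,\nabla^3g(z_k)[P\lambda_{k+1}]\,U_k .\end{aligned} \tag{6}$$

To obtain an estimate $X^j_n(\theta,\xi)$ of $\nabla^jv_\xi(\theta)$ for $j=0,1,2$, evaluate (4), (5) and (6) in this order. Replace each value or derivative of $f$ or $g$ by an average of (1) over its own batch of $n$ episodes. There are $3K+3$ batches. Return $0$ if an attack iterate leaves $\Phi_\xi$ or if the result has norm above $2L$.

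*c) All attack types.* Let $\nu$ be a distribution on $\Theta$ and let $N$ be a power of two. Set $K=\lceil8\log(L\sqrt N)/(1-\rho)\rceil$. Draw independent pairs $(\theta_{l,i},\xi_{l,i})\sim\nu\otimes Q$, put $X^j_{1/2}=0$, and form

$$Y=\sum_{l=0}^{\log_2N}\frac{2^l}{N}\sum_{i=1}^{N/2^l}\Big[X^j_{2^l}(\theta_{l,i},\xi_{l,i})-X^j_{2^{l-1}}(\theta_{l,i},\xi_{l,i})\Big], \tag{7}$$

using separate episodes for each $X$. Thus many attackers are trained with small batches and few with large ones.

The routine $\mathrm{Est}_j(\nu,\zeta)$ computes several independent copies of $Y$. It returns the copy around which the smallest ball contains more than half of them. Lemma 3 chooses $N$ and the number of copies so that the result is within $\zeta$ of $\mathbb E_{\theta\sim\nu}\nabla^jV(\theta)$. We write $\mathrm{Est}_j(\theta,\zeta)$ when $\nu$ is a point mass.

*d) The outer loop.* Set

$$r=\sqrt{\frac{\varepsilon}{6L}},\qquad T=1+\frac4{Lr^3},\qquad\zeta_0=\frac{\varepsilon}{36(2+\log_2T)}.$$

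For $t\ge1$, let $p(t)$ be $t$ with its lowest nonzero binary digit cleared. Let $[\theta]$ be obtained by rounding $\theta$ to the grid $\frac{\varepsilon}{72L\sqrt d}\mathbb Z^d$ and projecting onto $\Theta$.

> **Algorithm 1: Multilevel Meta-Stackelberg Learning**
>
> **Input:** $\theta^0\in\Theta$ and a sampling mode. In the reuse mode, draw the types and episodes needed by $\mathrm{Est}$ once, and use them in every call.
>
> **For** $t=0,1,\dots$:
> 1. *Reuse mode.* Set $y_t=\mathrm{Est}_1([\theta^t],\varepsilon/72)$ and $M_t=\mathrm{Est}_2([\theta^t],\varepsilon/72)$.
> 2. *On-policy mode.* Set $M_t=\mathrm{Est}_2(\theta^t,r/3)$. For $t\ge1$, let $x_t=\|\theta^t-\theta^{p(t)}\|$.
>    - If $t=0$ or $x_t\ge1$, set $y_t=\mathrm{Est}_1(\theta^t,\zeta_0)$.
>    - Otherwise, let $\nu_t$ be uniform on the segment from $\theta^{p(t)}$ to $\theta^t$, and set $y_t=y_{p(t)}+\mathrm{Est}_2(\nu_t,\min\{1,\zeta_0/x_t\})(\theta^t-\theta^{p(t)})$.
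> 3. Let $s_t$ maximize $m_t(s)=\langle y_t,s\rangle+\frac12\langle M_ts,s\rangle-L\|s\|^3$ subject to $\theta^t+s\in\Theta$.
> 4. Set $\theta^{t+1}=\theta^t+s_t$. If $\|s_t\|<r$, **return** $\theta^*=\theta^{t+1}$.

In Theorem 2 and its proof, $\tilde O$ hides factors polynomial in $G,C_{\mathcal A},\Gamma,1/(1-\rho)$ and in the logarithms of the other parameters. The algorithm is given bounds on these quantities. Nothing hidden depends on $\Xi$ or $Q$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-meta-SOSE, and hence an $\varepsilon$-meta-FOSE, within $T=O(\sqrt L\,\varepsilon^{-3/2})$ iterations. Its total number of trajectories is:*

1. *$\tilde O(dW\varepsilon^{-2})$ in the reuse mode, for compact $\Theta$;*
2. *$\tilde O(\varepsilon^{-3})$ in the on-policy mode.*

*In the reuse mode, if $\theta^0$ maximizes $\mathrm{Est}_0(\cdot,\varepsilon/72)$ over $\{[\theta]:\theta\in\Theta\}$, then also $V(\theta^*)\ge\max_\Theta V-\varepsilon$.*

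**Remark 2.** The attack policies cannot all be listed when $\Xi$ is infinite. For any requested type, $\tilde O(\varepsilon^{-2})$ further trajectories give $\phi^*_\xi(\theta^*)$ to within $\varepsilon$ with high probability; see the note after Lemma 3.

The optional search for $\theta^0$ takes time exponential in $d$, and Step 3 can be computationally hard for general $\Theta$. Neither uses new samples. For an $\varepsilon$-meta-FOSE, it suffices in Step 3 that $m_t(s_t)\ge0$ and that $\nabla m_t(s_t)$ is within $\varepsilon/3$ of the normal cone of $\Theta$ at $\theta^{t+1}$. Projected gradient ascent on $m_t$ from $0$ finds such a point.

The following lower bounds hold even with a single type, strict competitiveness and PL.

**Proposition 1.** *Let $\eta\in[0,1]$ and $\varepsilon\le1/64$. Consider any algorithm that uses at most $n$ trajectories, under adaptively chosen policies, and succeeds with probability at least $2/3$ on each game.*

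1. *Finding an $\varepsilon$-meta-FOSE requires $n=\Omega(\varepsilon^{-2})$ on a family of games with $d=1$, for which $W$ and all constants in Assumptions 1 and 2 are absolute.*
2. *For all integers $d\ge1$ and $A\ge8$, finding $\theta^*$ with $V(\theta^*)\ge\max V-\varepsilon$ requires $n+1=\Omega(dA\varepsilon^{-2})$ on a family with $W=A^2$, $D=A\sqrt d$, $G=\operatorname{polylog}A$, and absolute $C_{\mathcal A},\rho,\Gamma$.*

Our last result returns to the setting of [1] and uses only gradients. It does not need Assumption 2. We state the bounds on gradient estimates for the adapted payoffs, and we require PL only of the attacker and only on a superlevel set.

**Theorem 3.** *Let $\Theta$ be compact and the game strictly competitive. Suppose that, for every type and for $\theta$ in a convex neighborhood of $\Theta$:*

- *$\nabla\mathcal L_{\mathcal A}$ is $\ell$-Lipschitz and $\|\nabla_\theta\mathcal L_{\mathcal A}\|\le G$;*
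- *the gap at $\phi^0_\xi$ is at most $\Delta$, and $\|\nabla_\phi\mathcal L_{\mathcal A}\|^2\ge2\mu\operatorname{gap}$ wherever $\operatorname{gap}\le2\Delta$;*
- *one episode gives an unbiased estimate of $\nabla\mathcal L_{\mathcal A}$ with variance at most $\sigma^2$.*

*Then an $\varepsilon$-meta-FOSE for $V=\mathbb E_\xi\min_\phi\mathcal L_{\mathcal D}$ can be found with probability $1-\delta$ in $O(\varepsilon^{-2})$ iterations, with $\tilde O(\varepsilon^{-2})$ trajectories per iteration. The hidden factors do not depend on $d$, $d'$ or $\Xi$.*

## IV. Related Works

### A. Stackelberg Learning with One or Many Followers

Table 1 lists the closest rates known to us, all for gradient norm $\varepsilon$. The cited works use different sampling and smoothness models.

| Work | Followers | Follower's problem | Total samples |
|---|---|---|---|
| Li et al. [1] | prior $Q$ | PL, strictly competitive | $\tilde O(\varepsilon^{-6})$ |
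| Yang et al. [5] | one | PL, zero-sum | $O(\varepsilon^{-4})$ |
| Variance reduction, e.g. [6] | one | PL, zero-sum | $O(\varepsilon^{-3})$ |
| Guo et al. [7] | $m$ | strongly concave | $O(m\varepsilon^{-3})$ |
| Hu et al. [8] | any prior | strongly concave | $\tilde O(\varepsilon^{-4})$ |
| Thoma et al. [9] | any prior | entropy-regularized MDP | $\tilde O(\varepsilon^{-4})$ |
| Theorem 2 | any prior | Assumption 1, general-sum | $\tilde O(\min\{dW\varepsilon^{-2},\varepsilon^{-3}\})$ |

*Table 1: Sample complexity of Stackelberg learning.*

The rate $\tilde O(\varepsilon^{-3})$ is also known when the response, as a function of the type, is well approximated in a small basis [10]. With only black-box stochastic gradients, general bilevel problems need $\Omega(\varepsilon^{-6})$ queries [11]. Theorem 2 avoids this barrier because an episode yields higher derivatives through (1). Its on-policy exponent equals the optimal black-box exponent for single-level problems with stochastic derivatives of any fixed order $p\ge2$ [12].

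### B. Non-unique Best Responses

Chen et al. [13] obtain $\tilde O(\varepsilon^{-6})$ under a PL condition on a penalized objective. Masiha et al. [14] treat optimistic selection from a solution manifold. Letting the follower's dynamics select the response is the idea of Arbel and Mairal [15], who work under a Morse–Bott condition. Fiez et al. [16] differentiate through an adversary with a fixed number of steps, and differentiability of limit maps goes back to Falconer [17]. Theorem 1 needs a condition only along the training path, and it supplies the quantitative bounds needed for a sample complexity.

### C. Multilevel Estimation and Trajectory Reuse

Estimator (7) is multilevel Monte Carlo [18], which [8] applied to populations of followers. The outer loop combines cubic regularization [19], gradient differences computed from Hessians [12], and nested reference points [20]. The selection rule in $\mathrm{Est}$ is due to Nemirovski and Yudin; see [21].

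For a single agent, Montenegro et al. [22] obtain $\tilde O(\varepsilon^{-2})$ trajectories through importance sampling and a covering argument. We reach this exponent when each evaluation also requires training a population of attackers. The second part of Proposition 1 adapts the bandit lower bound of [23].

## V. Conclusion and Future Work

For smooth policies and a compact defender class, the optimal trajectory complexity of meta-Stackelberg pre-training is $\tilde\Theta(\varepsilon^{-2})$ as a function of the accuracy. This holds for general-sum payoffs, non-isolated responses and arbitrarily many attack types.

Several questions remain. Our general bounds on $W$ and $\Gamma$ are exponential, and we do not know the optimal dependence on $d$ and $W$ for local equilibria. Assumption 1 excludes defenses at which the attacker's training switches between basins. Finally, our results are theoretical, and the cost of third derivatives at the scale of FL has not been tested.

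## Appendix A: Theoretical Proofs

Set $B=52G^5$. We write $\operatorname{poly}(k)$ for a quantity bounded by a fixed polynomial in $k+1$, $G$, $C_{\mathcal A}$, $\Gamma$ and $1/(1-\rho)$. In the notation of (4)–(6), let $\Pi_{k,i}=A_{k-1}\cdots A_i$, with $\Pi_{k,k}=I$.

### A. Smoothness and Existence

**Lemma 1.** *Under Assumptions 1 and 2, the following hold.*

1. *On $\Theta^+\times\Phi_\xi$, the functions $f$ and $g$ are $C^5$, with derivatives of orders $0$ to $5$ bounded by $B$.*
2. *On $\Theta\times\Phi_\xi$, the estimates (1) are unbiased, and their norms have second moment at most $B^2W$.*
3. *One can take $\Gamma=\exp\big(BC_{\mathcal A}/(1-\rho)^2\big)$. For any valid $\Gamma$, we have $\|\Pi_{k,i}\|\le\Gamma B(k+1)$.*

*Proof.* Faà di Bruno's formula writes $e^{-\Lambda}\nabla^je^\Lambda$ as a sum over the partitions of a $j$-element set. For $j\le5$ there are at most $52$ terms, each of norm at most $G^j$. The bound $e^{\Lambda(z')}\le e^{G\|z'-z\|}e^{\Lambda(z)}$ justifies differentiation under the integral. This proves the first two claims.

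At the limit of (2), we have $-I\preceq\alpha\nabla^2_{\phi\phi}g\preceq0$. The point $z_k$ is within $C_{\mathcal A}\rho^k/(1-\rho)$ of that limit, so

$$\|I+\alpha\nabla^2_{\phi\phi}g(z_k)\|\le1+BC_{\mathcal A}\rho^k/(1-\rho).$$

Multiplying these bounds gives the stated value of $\Gamma$. Finally, $\Pi_{k,i}$ is block lower triangular. Its diagonal blocks have norm at most $\Gamma$, and its off-diagonal block is a sum of $k-i$ terms of norm at most $\Gamma B$. ∎

To prove Theorem 1, we interpolate between increments that decay geometrically and derivatives that grow only polynomially.

*Proof of Theorem 1.* Regard $z_k$ as a function of $\theta\in\Theta^+$, and let $F(z)=z+\alpha P\nabla g(z)$. Then $\|\mathrm Dz_k\|=\|\Pi_{k,0}U_0\|\le\operatorname{poly}(k)$. For $2\le j\le4$,

$$\mathrm D^jz_{k+1}=A_k\mathrm D^jz_k+E_{j,k},\qquad\mathrm D^jz_0=0 .$$

Here $E_{j,k}$ is a sum of boundedly many terms $\mathrm D^iF(z_k)[\mathrm D^{j_1}z_k,\dots,\mathrm D^{j_i}z_k]$, with $2\le i\le j$ and $j_1,\dots,j_i<j$. Hence $\mathrm D^jz_k=\sum_{i<k}\Pi_{k,i+1}E_{j,i}$. Lemma 1 and induction on $j$ give $\|\mathrm D^jz_k\|\le\operatorname{poly}(k)$. It follows that $\|\nabla^jv_{\xi,k}\|\le\operatorname{poly}(k)$ for $j\le4$.

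Let $u_k=v_{\xi,k+1}-v_{\xi,k}$. On $\Theta^+$,

$$|u_k|\le BC_{\mathcal A}\rho^k,\qquad\|\nabla^4u_k\|\le\operatorname{poly}(k).$$

Fix $\theta$ with $\operatorname{dist}(\theta,\Theta)<1$ and a unit vector $w$, and put $h=\rho^{k/4}$. By Taylor's theorem,

$$\Big|\sum_{j=0}^3\frac{h^jx^j}{j!}\nabla^ju_k(\theta)[w,\dots,w]\Big|\le\operatorname{poly}(k)\rho^k\quad\text{for all }|x|\le1 .$$

The coefficients of a cubic are bounded by an absolute constant times its maximum on $[-1,1]$. By polarization, therefore,

$$\|\nabla^ju_k(\theta)\|\le\operatorname{poly}(k)\rho^kh^{-j}\le\operatorname{poly}(k)\rho^{k/4}\qquad(j\le3).$$

Thus $v_\xi=v_{\xi,0}+\sum_ku_k$ converges in $C^3$ near $\Theta$. The sum $\sum_k\operatorname{poly}(k)\rho^{k/8}$ is polynomial in the stated parameters, which gives both bounds involving $L$. Dominated convergence gives the claims about $V$.

Under strict competitiveness, $\|\nabla_\phi f(z_k)\|\le|c|C_{\mathcal A}\rho^k$. Hence $\|\nabla v_{\xi,k}-\nabla_\theta f(z_k)\|\le|c|\operatorname{poly}(k)\rho^k\to0$, which proves the last claim. ∎

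### B. Non-Asymptotic Analysis

We use the following consequence of [24, Theorem I]. If $Z_1,\dots,Z_n$ are i.i.d. matrices with at most $d+d'$ rows and columns, then

$$\mathbb E\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|^2\le\frac{\chi^2\,\mathbb E\|Z_1\|^2}{n},\qquad\chi=O(\log(d+d')). \tag{A.1}$$

We take $\chi\ge1$. For scalars and vectors, $\chi=1$ suffices.

**Lemma 2 (One type).** *For each fixed $(\theta,\xi)\in\Theta\times\Xi$, $j\le2$ and $n\le N$, in either sampling mode,*

$$\mathbb E\|X^j_n(\theta,\xi)-\nabla^jv_\xi(\theta)\|^2\le\operatorname{poly}(K)\,\chi^2W/n .$$

*Proof.* Hats denote computed quantities. Define the error of a batch as the norm of the difference between its average and the exact quantity at the same computed point. For a third-derivative batch, first contract both with the unit vector along $P\hat\lambda_{k+1}$; the error is zero if $P\hat\lambda_{k+1}=0$.

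The point and the direction depend only on earlier batches. Conditionally on those, the episodes of the current batch are i.i.d. Let $e$ be the largest error among the batches evaluated. Lemma 1 and (A.1) give

$$\mathbb Ee^2\le(3K+3)\chi^2B^2W/n. \tag{A.2}$$

Put $\beta=\Gamma B(K+1)$ and $e_0=1/(6BK^2\beta^2)$, and suppose first that $e\le e_0$. Taylor's theorem gives

$$\hat z_{k+1}-z_{k+1}=A_k(\hat z_k-z_k)+b_k,\qquad\|b_k\|\le e+\tfrac B2\|\hat z_k-z_k\|^2 .$$

Thus $\hat z_k-z_k=\sum_{i<k}\Pi_{k,i+1}b_i$. Since $\frac B2(2K\beta e)^2\le e$, induction yields

$$\|\hat z_k-z_k\|\le2K\beta e\le1\qquad(k\le K). \tag{A.3}$$

In particular, the attack iterates stay in $\Phi_\xi$, and $\|\hat A_k-A_k\|\le a:=3BK\beta e$. Next use

$$\hat\Pi_{k,i}-\Pi_{k,i}=\sum_{l=i}^{k-1}\Pi_{k,l+1}(\hat A_l-A_l)\hat\Pi_{l,i}.$$

Because $K\beta a\le\frac12$, induction on $k$ gives $\|\hat\Pi_{k,i}\|\le2\beta$ and $\|\hat\Pi_{k,i}-\Pi_{k,i}\|\le2K\beta^2a$.

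Consequently, $\hat U_k=\hat\Pi_{k,0}U_0$ and $\hat\lambda_k=\hat\Pi_{K,k}^\top\hat\lambda_K$ have norm at most $\operatorname{poly}(K)$ and error at most $\operatorname{poly}(K)e$. The estimate of $\nabla^3g(z_k)[P\lambda_{k+1}]$ has error at most

$$\big(e+B\|\hat z_k-z_k\|\big)\|\hat\lambda_{k+1}\|+B\|\hat\lambda_{k+1}-\lambda_{k+1}\|\le\operatorname{poly}(K)e .$$

The estimates of $f(z_K)$ and $\nabla^2f(z_K)$ have error at most $a$. Each expression in (6) is a sum of at most $K+1$ products of at most three such factors, so it is computed with error at most $\operatorname{poly}(K)e$. By Theorem 1 and the choice of $K$, replacing $v_{\xi,K}$ by $v_\xi$ adds at most $N^{-1/2}$. Replacing an output of norm above $2L$ by zero can only reduce its error, since the target has norm at most $L$.

If instead $e>e_0$, the error is at most $3L\le3Le/e_0$. In both cases it is at most $\operatorname{poly}(K)e+N^{-1/2}$, and (A.2) completes the proof. ∎

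**Lemma 3 (All types).** *Fix $\nu$, $j\le2$ and $\zeta,\delta'\in(0,1]$. The routine $\mathrm{Est}_j(\nu,\zeta)$ can be run with $\tilde O(W\zeta^{-2})\cdot\log(2/\delta')$ trajectories so that its error is at most $\zeta$ with probability at least $1-\delta'$. The first factor does not depend on $\delta'$.*

*Proof.* By Theorem 1 and Lemma 2, there is $S=\operatorname{poly}(K)\chi\sqrt W$ such that

$$\|\nabla^jv_\xi(\theta)\|\le S,\qquad\mathbb E\|X^j_n(\theta,\xi)-\nabla^jv_\xi(\theta)\|^2\le S^2/n\quad(n\le N). \tag{A.4}$$

The two terms in a bracket of (7) have the same target. A bracket at level $l\ge1$ therefore has root mean square norm at most $3S2^{-l/2}$. The same bound holds for $l=0$, by the two parts of (A.4). By (A.1), the average at each level has root mean square deviation at most $3\chi S/\sqrt N$ from its mean.

These means telescope to $\mathbb EX^j_N$, which is within $S/\sqrt N$ of $\mathbb E_\nu\nabla^jV$. Hence

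$$\big(\mathbb E\|Y-\mathbb E_\nu\nabla^jV\|^2\big)^{1/2}\le\frac{4\chi S(1+\log_2N)}{\sqrt N}.$$

Since $K$ is logarithmic in $N$, the right side is at most $\zeta/6$ for some $N=\tilde O(W\zeta^{-2})$. One copy of $Y$ then uses $O(KN\log(2N))$ trajectories. It is within $\zeta/3$ of the target with probability at least $3/4$.

Take $\lceil8\log(2/\delta')\rceil$ copies. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of them are within $\zeta/3$ of the target. Call these copies good. A ball of radius $2\zeta/3$ around a good copy contains a majority, so the selected ball has radius at most $2\zeta/3$. It contains a good copy, so its center is within $\zeta$ of the target. ∎

The same selection rule can be applied to each on-policy gradient estimate in (4). It makes all $K$ errors at most $\min\{e_0,\varepsilon/(4K\beta)\}$ with high probability, at a cost of $\tilde O(\varepsilon^{-2})$. Choose $K$ so that $C_{\mathcal A}\rho^K/(1-\rho)\le\varepsilon/2$. Then (A.3) proves the claim about individual attacks in Remark 2.

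**Lemma 4 (Outer loop).** *Suppose that, at each of the first $\lfloor T\rfloor$ iterations that is executed,*

$$\|y_t-\nabla V(\theta^t)\|\le Lr^2/6=\varepsilon/36,\qquad\|M_t-\nabla^2V(\theta^t)\|\le Lr/3. \tag{A.5}$$

*Then Algorithm 1 stops within $T$ iterations, and the steps before the last have total length at most $24/\varepsilon$. The output satisfies (3) and $V(\theta^*)\ge V(\theta^0)-\varepsilon/18$.*

*Proof.* We have $m_t(s_t)\ge m_t(0)=0$. Taylor's theorem and (A.5) give

$$V(\theta^{t+1})-V(\theta^t)\ge\tfrac56L\|s_t\|^3-\tfrac16Lr^2\|s_t\|-\tfrac16Lr\|s_t\|^2 .$$

If $\|s_t\|\ge r$, the right side is at least $L\|s_t\|^3/2$. Since $|V|\le1$, such steps satisfy $\sum\|s_t\|^3\le4/L$. There are thus at most $4/(Lr^3)$ of them, and their total length is at most $4/(Lr^2)=24/\varepsilon$. The last step loses at most $Lr^3/3\le\varepsilon/18$.

At the last iteration, put $E(\theta)=V(\theta)-m_t(\theta-\theta^t)$. The function $\|s\|^3$ has gradient of norm $3\|s\|^2$ and Hessian of norm $6\|s\|$, and its Hessian is $6$-Lipschitz [25]. Since $\|s_t\|<r$,

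$$\|\nabla E(\theta^*)\|\le\big(\tfrac12+\tfrac16+\tfrac13+3\big)Lr^2=4Lr^2,\qquad\|\nabla^2E(\theta^*)\|\le\big(1+\tfrac13+6\big)Lr\le8Lr .$$

Moreover, $\nabla^2E$ is $7L$-Lipschitz on $\Theta$. Let $\theta\in\Theta$ and $x=\|\theta-\theta^*\|$. Because $s_t$ maximizes $m_t$,

$$V(\theta)-V(\theta^*)\le E(\theta)-E(\theta^*)\le4Lr^2x+4Lrx^2+\tfrac76Lx^3\le6Lr^2x+4Lx^3 .$$

The last step uses $2rx^2\le r^2x+x^3$. As $6Lr^2=\varepsilon$, this is (3). ∎

The iteration and length bounds used only $m_t(s_t)\ge0$. Together with $\|\nabla E(\theta^*)\|\le2\varepsilon/3$, this proves the claim about inexact steps in Remark 2.

*Proof of Theorem 2.* **Reuse mode.** The set $\mathcal N=\{[\theta]:\theta\in\Theta\}$ is fixed before the data are drawn. It satisfies

$$|\mathcal N|\le\big(2+72LD\sqrt d/\varepsilon\big)^d,\qquad\|[\theta]-\theta\|\le\frac{\varepsilon}{72L}.$$

The law of the stored types and episodes does not depend on the point at which $\mathrm{Est}$ is evaluated. Lemma 3 therefore applies to this one data set at each fixed point of $\mathcal N$. Take $\zeta=\varepsilon/72$ and $\delta'=\delta/(3|\mathcal N|)$. The data set then has $\tilde O(dW\varepsilon^{-2})$ trajectories.

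By a union bound, with probability at least $1-\delta$ all estimates of orders $0$, $1$ and $2$ on $\mathcal N$ have error at most $\varepsilon/72$. Rounding adds at most $\varepsilon/72$. Since $\varepsilon/36\le Lr/3$, condition (A.5) holds at every point of $\Theta$, including iterates that depend on the data. Lemma 4 applies.

On the same event, the optional starting point satisfies $V(\theta^0)\ge\max V-3\varepsilon/72$. Lemma 4 then gives $V(\theta^*)\ge\max V-\varepsilon$.

**On-policy mode.** Give each call failure probability $\delta/(2T)$. Calls use new data, so Lemma 3 applies conditionally on the past. With probability at least $1-\delta$, all calls in the first $\lfloor T\rfloor$ iterations succeed. We have

$$\nabla V(\theta^t)-\nabla V(\theta^{p(t)})=\big(\mathbb E_{\nu_t}\nabla^2V\big)(\theta^t-\theta^{p(t)}).$$

Each link of the chain $t,p(t),p(p(t)),\dots$ thus adds at most $\zeta_0$ to the gradient error. At most $2+\log_2T$ estimates contribute, so (A.5) holds and Lemma 4 applies.

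The matrices $M_t$ cost $\tilde O(T/\varepsilon)=\tilde O(\varepsilon^{-5/2})$ trajectories in total, and $y_0$ costs $\tilde O(\varepsilon^{-2})$. For $t\ge1$, the cost of $y_t$ is

$$\tilde O\big(1+\min\{1,x_t^2\}\varepsilon^{-2}\big)\le\tilde O\big(1+x_t\varepsilon^{-2}\big).$$

The integer intervals $[p(t),t)$ have lengths that are powers of two, and those of equal length are disjoint. Each step therefore lies in at most $1+\log_2T$ of them. By the triangle inequality and Lemma 4,

$$\sum_tx_t\le24(1+\log_2T)/\varepsilon .$$

The total cost is $\tilde O(\varepsilon^{-3})$. ∎

*Proof of Theorem 3.* We first localize two standard facts from [26], [27]. Fix $\xi$, and write $g=\mathcal L_{\mathcal A}$. Gradient ascent flow started where $\operatorname{gap}\le2\Delta$ stays in that set. Along it, $\frac{\mathrm d}{\mathrm dt}\sqrt{\operatorname{gap}}\le-\sqrt{\mu/2}\,\|\nabla_\phi g\|$. The flow therefore has finite length and ends at a maximizer, and

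$$\operatorname{dist}\big(\phi,\arg\max g(\theta,\cdot)\big)\le\sqrt{2\operatorname{gap}/\mu}\le\|\nabla_\phi g\|/\mu. \tag{A.6}$$

Let $\phi^*$ maximize $g(\theta,\cdot)$, and let $\|\tilde\theta-\theta\|\le\Delta/G$. The gap at $(\tilde\theta,\phi^*)$ is at most $2\Delta$. By (A.6), some maximizer of $g(\tilde\theta,\cdot)$ lies within $(\ell/\mu)\|\tilde\theta-\theta\|$ of $\phi^*$. A Taylor expansion at $(\theta,\phi^*)$ now gives $\nabla v_\xi(\theta)=c\nabla_\theta g(\theta,\phi^*)$ for every maximizer $\phi^*$. It follows that $\nabla V$ is Lipschitz with constant $L'=|c|\ell(1+\ell/\mu)$.

Run $K$ ascent steps of size $1/\ell$ with batches of $n$ episodes. The largest gradient error $e$ satisfies $\mathbb Ee^2\le K\sigma^2/n$. As long as $\operatorname{gap}_k\le2\Delta$, smoothness and PL give

$$\operatorname{gap}_{k+1}\le(1-\mu/\ell)\operatorname{gap}_k+e^2/(2\ell).$$

If $e^2\le2\mu\Delta$, induction gives $\operatorname{gap}_k\le(1-\mu/\ell)^k\Delta+e^2/(2\mu)\le2\Delta$. By (A.6), with a suitable $K=O(\log N)$, the vector $c\nabla_\theta g$ at the last iterate is within $O(e+N^{-1/2})$ of $\nabla v_\xi(\theta)$. If $e^2>2\mu\Delta$, it is within $2|c|G=O(e)$.

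Let $X^1_n$ estimate this vector from one more batch. Then (A.4) holds for $j=1$ with $S=O(\sqrt K)$. The proof of Lemma 3 uses only (A.4) and the cost $O(Kn)$ of $X^1_n$. It therefore gives an estimate $y_t$ of $\nabla V(\theta^t)$ with error at most $\zeta=\varepsilon/9$ from $\tilde O(\varepsilon^{-2})$ trajectories, with logarithmic dependence on the failure probability.

Set $\theta^{t+1}=\operatorname{Proj}_\Theta(\theta^t+y_t/L')$ and $s_t=\theta^{t+1}-\theta^t$, and stop when $L'\|s_t\|<4\zeta$. Every earlier step increases $V$ by at least

$$L'\|s_t\|^2/2-\zeta\|s_t\|\ge4\zeta^2/L' .$$

Since $V$ varies by at most $|c|GD$ on $\Theta$, there are $O(\varepsilon^{-2})$ steps. At the last step, $y_t-L's_t$ lies in the normal cone of $\Theta$ at $\theta^{t+1}$. It is within $\zeta+2L'\|s_t\|\le\varepsilon$ of $\nabla V(\theta^{t+1})$, so $\theta^{t+1}$ is an $\varepsilon$-meta-FOSE. A union bound over the iterations completes the proof. ∎

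### C. Proof of Proposition 1

Both families have one type and an attacker with a single action, and $R_{\mathcal A}=-R_{\mathcal D}$. Strict competitiveness, PL and Assumption 1 hold trivially. The defender makes one choice, after which the game moves to a state $s\in\{\pm1\}$ and the return is $s$.

*Part 1.* Let $\Theta=[-1,1]$ and $\kappa=32\varepsilon\le\frac12$. The defender plays $a\in\{\pm1\}$ with probability $\frac12(1+a\theta/16)$. For an unknown $b\in\{\pm1\}$, the next state satisfies $\mathbb E[s\mid a]=b\kappa a$. The adapted parameter is $\theta'=\theta+\eta sa/(16+a\theta)$, so $G$ and $W$ are absolute constants. A direct calculation gives

$$V(\theta)=\frac{b\kappa}{16}\Big(\theta+\frac{\eta b\kappa}{16}\Big),\qquad V'(\theta)=2b\varepsilon .$$

Every $\varepsilon$-meta-FOSE therefore has $b\theta^*>0$, so a successful algorithm identifies $b$. The laws of its observations under the two values of $b$ must be at total variation distance at least $1/3$. Under any policy, one trajectory contributes Kullback–Leibler divergence $\kappa\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2$. The chain rule and Pinsker's inequality give $n\ge1/(18\kappa^2)$.

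*Part 2.* Let $\Theta=[0,A]^d$, $\bar\theta=0$ and $\kappa=8\varepsilon$. The initial state $i$ is uniform on $\{1,\dots,d\}$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. For $a\in\{1,\dots,A\}$, let

$$\pi_{\mathcal D}(a\mid i;\theta)\propto A^{\psi(\theta_i-a)},\qquad\mathbb E[s\mid i,a]=\kappa\,\mathbf 1\{a=b_i\},$$

where $b\in\{1,\dots,A\}^d$ is unknown.

An episode involves at most two coordinates of $\theta$, and locally at most one logit per state is nonconstant. Hence $G=\operatorname{polylog}A$. Scores vanish at integer points, so adaptation leaves those points fixed. At $\bar\theta$ both actions of an episode are uniform, so $W=A^2$ is valid. At $\theta=b$ we have $V(b)=\kappa A/(2A-1)\ge\kappa/2$.

Since $V\ge0$, a successful algorithm has $\mathbb EV(\theta^*)\ge\frac23(\kappa/2-\varepsilon)=\kappa/4$. Give it one more trajectory to adapt $\theta^*$ to $\theta'$. Then, for every $b$,

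$$\frac1d\sum_i\mathbb E_b\,\pi_{\mathcal D}(b_i\mid i;\theta')\ge\frac14. \tag{A.7}$$

Fix $i$ and the other coordinates of $b$. Let $\mathbb P_0$ be the law of the run when every action in state $i$ has mean return zero. Let $n_{i,a}$ count the trajectories with initial state $i$ and action $a$. Then $\sum_a\mathbb E_0n_{i,a}\le(n+1)/d$, and

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_b)=-\tfrac12\log(1-\kappa^2)\,\mathbb E_0n_{i,b_i}\le\kappa^2\,\mathbb E_0n_{i,b_i}.$$

By Pinsker's and Jensen's inequalities, the average over $b_i$ of $\mathbb E_b\,\pi_{\mathcal D}(b_i\mid i;\theta')$ is at most

$$\frac1A+\sqrt{\frac{\kappa^2(n+1)}{2dA}} .$$

Averaging (A.7) over $b$ and using $A\ge8$ gives $n+1\ge dA/(32\kappa^2)$. ∎
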